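# Folding Logic Programs into One Aggregate Rule per Atom

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unfolding semantics of Son, Pontelli and Elkabani replaces one rule with aggregates by many normal rules. This paper studies the inverse operation, *folding*. A finite ground program is rewritten so that every atom heads at most one rule and the answer sets, with auxiliary atoms removed, are preserved in every context. Arbitrary aggregates are allowed, and the question is how many auxiliary atoms are needed.

The paper shows that $O(\sqrt{m\log n}+\log n)$ auxiliary atoms suffice for a normal program with $m$ rules over $n$ atoms, whereas the usual renaming methods take $\min(m,n)$. The construction takes polynomial time when aggregates are represented by circuits. In the worst case $\Omega(\sqrt m)$ auxiliary atoms are necessary, even if any fixed number of rules per atom is permitted. In terms of $n$ alone, and with no bound on the size of the aggregates, the worst-case number is $n\log_2(3/2)\pm O(\log n)$.

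## 1 Background and Motivation

Son, Pontelli and Elkabani [17] define the answer sets of a program with aggregates by *unfolding*: a rule is replaced by one normal rule for each choice of solutions of its aggregates. Their language places no restriction on aggregate functions. In particular, the disjunction of the bodies of several rules is itself an aggregate atom. One might therefore expect that the rules with a common head can always be folded back into one.

Their program $P_4$ shows the obstacle. It contains the rules

$$q\leftarrow \mathrm{Sum}(\{Z\mid p(Z)\})\ge 2,\qquad q\leftarrow \mathrm{Sum}(\{Z\mid p(Z)\})<2$$

and has no answer set. Merging the two rules makes $q$ a fact and creates an answer set, because a disjunction can have solutions that solve none of its disjuncts.

For a normal program with $m$ rules over $n$ atoms, there are two familiar repairs. One can name every rule body, at the cost of $m$ auxiliary atoms, or every negative literal, at the cost of $n$. This raises the following question.

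> How many auxiliary atoms are needed to fold a program into one aggregate rule per atom, so that the result can replace the program in every context?

Programs with one rule per atom are of independent interest. On them, the unfolding semantics agrees with the ultimate stable semantics [8], and they have the form of abstract dialectical frameworks [2, 4]. The question thus asks what it costs to express ordinary answer sets in a formalism that sees only one Boolean condition per atom.

All programs below are finite and ground, and the folded program may use arbitrary aggregates. We prove the following.

- Every normal program can be folded with $O(\sqrt{m\log n}+\log n)$ auxiliary atoms. If every atom heads at most $d$ rules, $O(d\log n)$ suffice (Theorem 1).
- Some normal programs, with two literals in each body, require $\Omega(\sqrt m)$ auxiliary atoms. For every fixed $R$, some normal programs require $\Omega(\sqrt m)$ even if $R$ rules per atom are allowed (Theorem 2).
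- As a function of $n$ alone, the worst case is $n\log_2(3/2)\pm O(\log n)$, or about $0.585n$. Without auxiliary atoms, the worst-case number of rules per atom is $(3/2)^n$ up to polynomial factors (Theorems 3–5).

The upper bounds preserve answer sets one-to-one, and the lower bounds hold without this requirement. The first two results differ by a factor $O(\sqrt{\log m})$ when $n$ is polynomial in $m$.

The saving in Theorem 1 comes from sharing. The auxiliary atoms store a single error-correcting checksum of the candidate answer set, which every aggregate can use. The lower bound combines a counting argument on derivations with the Sperner capacity of the cyclic triangle.

Section 2 recalls the semantics and defines foldings. Sections 3 and 4 give the upper and lower bounds in terms of rules, and Section 5 gives the bounds in terms of atoms. Section 6 reviews related work, Section 7 discusses limitations, and Section 8 concludes.

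## 2 Programs with Aggregates and Their Foldings

### 2.1 Solutions and Answer Sets

An *aggregate atom* $\ell$ is a condition on interpretations that depends on a finite set $\mathcal H(\ell)$ of atoms. Every such condition is available in the language of [17]: name the atoms $p(1),p(2),\dots$ and write $f(\{Z\mid p(Z)\})=1$ for a suitable aggregate function $f$.

A *rule* $r$ has an atom $head(r)$ as its head. Its body is a conjunction of atoms $pos(r)$, literals $not\ b$ for $b\in neg(r)$, and aggregate atoms. It is *normal* if it has no aggregate atoms. A program is *over* $X$ if all of its atoms, including those on which its aggregates depend, belong to $X$. A set of atoms is also read as a set of facts. Logarithms are to base 2.

A *solution* of $\ell$ is a pair $\langle S_1,S_2\rangle$ of disjoint subsets of $\mathcal H(\ell)$ such that $\ell$ holds in every interpretation that contains $S_1$ and avoids $S_2$. The normal program $unfolding(P)$ results from replacing each aggregate atom by $S_1\wedge not\ S_2$, for all choices of solutions. The *answer sets* of $P$ are those of $unfolding(P)$, in the sense of [10].

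We use the fixpoint form of this definition, due to Son and Pontelli [16]. For $I\subseteq M$, let $[I,M]=\{J\mid I\subseteq J\subseteq M\}$. Write $(I,M)\models\beta$ if every member of $[I,M]$ satisfies $\beta$, and put

$$K_P(I,M)=\{head(r)\mid r\in P,\ (I,M)\models body(r)\}.$$

This set can only grow when the interval $[I,M]$ shrinks. For a normal rule, $(I,M)\models body(r)$ means that $pos(r)\subseteq I$ and $neg(r)\cap M=\emptyset$. Call $I\subseteq M$ *closed for $P$ in $M$* if $K_P(I,M)\subseteq I$.

**Observation 1.** *$M$ is an answer set of $P$ iff $M$ is closed for $P$ in $M$ and no proper subset of $M$ is.*

Indeed, $(I,M)\models\ell$ iff $\ell$ has a solution with $S_1\subseteq I$ and $S_2\cap M=\emptyset$. Hence $K_P(\cdot,M)$ is the immediate consequence operator of the reduct $unfolding(P)^M$ on the subsets of $M$.

The set $M$ itself is closed exactly when it is a model of $P$. In that case each $I\subseteq M$ has a least closed superset, denoted by $cl_P^M(I)$.

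### 2.2 Foldings

**Definition 1 (Folding).** Let $P$ be a program over $X$, and let $Y$ be disjoint from $X$. A program $Q$ over $X\cup Y$ is an *$R$-folding* of $P$ with *auxiliary atoms* $Y$ if

1. every atom heads at most $R$ rules of $Q$; and
2. for every program $C$ that does not mention $Y$, the map $M\mapsto M\setminus Y$ sends the answer sets of $Q\cup C$ onto those of $P\cup C$.

It is *faithful* if this map is one-to-one for every such $C$. A *folding* is a 1-folding.

**Example 1.** Let $P=\{a\leftarrow b,\ \ a\leftarrow not\ b\}$ and $C=\{b\leftarrow a\}$. The program $P\cup C$ has no answer set. If the two rules of $P$ are merged, the body becomes a tautology and $\{a,b\}$ becomes an answer set. On the other hand, the rules $y\leftarrow not\ b$ and $a\leftarrow\ell$, where $\ell$ says that at least one of $b,y$ holds, form a faithful folding by Lemma 1 below. $\Box$

## 3 Folding with Few Auxiliary Atoms

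Let $P$ be a program over $X$, with $n=|X|\ge1$, and put $\lambda=\lceil\log 2n\rceil$.

### 3.1 Layered Programs

Let $Y=\{y_1,\dots,y_q\}$. A program over $X\cup Y$ is *layered* if it consists of

- one rule $y_i\leftarrow\ell_i$ for each $i$, with $\mathcal H(\ell_i)\subseteq X\cup\{y_1,\dots,y_{i-1}\}$; and
- one rule $a\leftarrow\ell_a$ for each $a\in X$.

For $I\subseteq M\subseteq X$, define $A(I,M)\subseteq Y$ and the *box* $B(I,M)$ by

$$B(I,M)=[\,I\cup A(I,M),\ M\cup A(M,M)\,],$$

$$y_i\in A(I,M)\iff \ell_i\text{ holds throughout }B(I,M).$$

This is a recursion on $i$, because $\ell_i$ depends only on $X$ and earlier auxiliary atoms. By induction on $i$, $A(I,M)$ is monotone in $I$, so the boxes are nonempty.

**Lemma 1.** *A layered program $Q$ is a faithful folding of $P$ if, for all $I\subseteq M\subseteq X$ and $a\in X$,*

$$\ell_a\text{ holds throughout }B(I,M)\iff a\in K_P(I,M).\tag{1}$$

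**Proof.** Fix a context $C$. For sets $I\subseteq M$ disjoint from $Y$, write $A(I,M)$ for $A(I\cap X,M\cap X)$, and let $M^+=M\cup A(M,M)$. Answer sets are supported models [17, Theorem 1]. Hence an answer set of $Q\cup C$ contains $y_i$ iff it satisfies $\ell_i$, and so it has the form $M^+$. It remains to show that $M^+$ is an answer set of $Q\cup C$ iff $M$ is one of $P\cup C$. We use two facts.

(a) If $I$ is closed for $P\cup C$ in $M$, then $I\cup A(I,M)$ is closed for $Q\cup C$ in $M^+$. This follows from (1), the definition of $A$, and the absence of $Y$ from $C$.

(b) If $L$ is closed for $Q\cup C$ in $M^+$ and $I=L\setminus Y$, then $A(I,M)\subseteq L$ and $I$ is closed for $P\cup C$ in $M$. The inclusion follows by induction on $i$. Closedness then follows from (1) and monotonicity.

Suppose $M$ is an answer set. Then $M^+$ is closed by (a), and by (b) each of its closed subsets contains both $M$ and $A(M,M)$. Conversely, suppose $M^+$ is an answer set. Then $M$ is closed by (b), and by (a) it has no closed proper subset. Observation 1 completes the proof. $\Box$

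Both repairs mentioned in Section 1 satisfy (1). In each of them $\ell_a$ is monotone, so it only has to be evaluated at the bottom of the box.

### 3.2 Registers

An aggregate is evaluated at each $J$ in a box separately, and $J$ does not in general determine $M$. Auxiliary atoms can supply information about $M$.

**Lemma 2.** *For every $f:2^X\to\{0,1\}^t$, the first $\lambda+t$ auxiliary rules of a layered program can be chosen so that their heads are constant on each box $B(I,M)$ and spell out $|X\setminus M|$ in binary, followed by $f(M)$.*

**Proof.** Introduce atoms $c_{\lambda-1},\dots,c_0$ in this order. The body for $c_i$ holds in $J$ iff

$$|X\setminus J|\ \ge\ 2^i+\sum_{j>i,\ c_j\in J}2^j .$$

Suppose that the earlier atoms are constant on the box and give the higher digits of $|X\setminus M|$. The least value of $|X\setminus J|$ on the box is $|X\setminus M|$. The body therefore holds throughout the box iff digit $i$ of $|X\setminus M|$ is 1. This condition does not depend on $I$, so $c_i$ is constant on the box too.

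For the $i$-th bit of $f$, use the body

$$|X\setminus J|>\sum_{c_j\in J}2^j\quad\text{or}\quad f_i(J\cap X)=1.\tag{2}$$

On the box, the first disjunct holds exactly when $J\cap X\ne M$. Thus (2) holds throughout the box iff $f_i(M)=1$. $\Box$

We call these atoms *registers* and say that later aggregates *read* $|M|$ and $f(M)$ from $J$. Those aggregates need only be specified on members of boxes. Their other values are irrelevant to Lemma 1.

The function we store is a standard checksum from coding theory [9, 11]. Identify $X$ with $\{1,\dots,n\}$ in a prime field $\mathbb F$ with $n<|\mathbb F|\le2n$, and let

$$\sigma_w(M)=\Big(\sum_{x\in M}x^i\Big)_{1\le i\le\min(w,n)}.$$

It occupies at most $w\lambda$ bits.

**Lemma 3.** *If $J\subseteq M\subseteq X$ and $|M\setminus J|\le w$, then $M$ can be computed in polynomial time from $J$, $|M|$ and $\sigma_w(M)$.*

**Proof.** Let $d=|M|-|J|$. The difference $\sigma_w(M)-\sigma_w(J)$ gives the first $d$ power sums of $M\setminus J$. Since $d<|\mathbb F|$, Newton's identities give the coefficients of $\prod_{x\in M\setminus J}(z-x)$. Its roots are found by trying all elements of $X$. $\Box$

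### 3.3 The Construction

If none of $w$ normal rules applies at $(I,M)$, then at most $w$ missing atoms account for the failure. An aggregate can detect this within distance $w$ of $M$, where the checksum identifies $M$.

**Theorem 1.** *Let $P$ be a normal program with $m\ge1$ rules over $n$ atoms, and let $\lambda=\lceil\log2n\rceil$.*

1. *$P$ has a faithful folding with at most $2\sqrt{m\lambda}+2\lambda$ auxiliary atoms.*
2. *If every atom heads at most $d$ rules of $P$, then $P$ has a faithful folding with at most $(d+1)\lambda$ auxiliary atoms.*

*Both foldings can be computed in polynomial time, with aggregates represented by Boolean circuits.*

**Proof.** Fix $w\ge1$. Store $|M|$ and $\sigma_w(M)$ in at most $(w+1)\lambda$ registers. For a set $\Gamma$ of at most $w$ rules of $P$, define the aggregate $\ell_\Gamma$ at $J$ as follows.

- If $|M|-|J\cap X|>w$, it is true.
- Otherwise, recover $M$ by Lemma 3. The aggregate is true iff some $r\in\Gamma$ has $pos(r)\subseteq J$ and $neg(r)\cap M=\emptyset$.

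We claim that

$$\ell_\Gamma\text{ holds throughout }B(I,M)\iff (I,M)\models body(r)\text{ for some }r\in\Gamma.\tag{3}$$

The implication from right to left is immediate. Suppose the right side fails. For each $r\in\Gamma$ with $neg(r)\cap M=\emptyset$, choose an atom in $pos(r)\setminus I$, and let $H$ be the set of chosen atoms. Then $|H|\le w$ and $I\subseteq M\setminus H$. The box therefore has a member $J$ with $J\cap X=M\setminus H$. The second case of the definition applies to $J$, and $\ell_\Gamma$ is false there. This proves (3).

Now let $a$ head $m_a\ge1$ rules. Partition them into groups $\Gamma_1,\dots,\Gamma_t$ of size at most $w$, where $t=\lceil m_a/w\rceil$. Introduce auxiliary rules $u_{a,i}\leftarrow\ell_{\Gamma_i}$ for $2\le i\le t$, and let $\ell_a$ be the single aggregate

$$\ell_{\Gamma_1}\vee u_{a,2}\vee\dots\vee u_{a,t}.$$

If some $u_{a,i}$ belongs to $A(I,M)$, then $\ell_a$ holds throughout the box. Otherwise these atoms can be deleted from any member of the box without leaving the box or changing $\ell_{\Gamma_1}$. In that case $\ell_a$ holds throughout the box iff $\ell_{\Gamma_1}$ does. Together with (3), this gives (1). For an atom that heads no rule, let $\ell_a$ be false.

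By Lemma 1 we have a faithful folding. Its number of auxiliary atoms is at most

$$(w+1)\lambda+\sum_{a:\,m_a\ge1}\big(\lceil m_a/w\rceil-1\big)\ \le\ (w+1)\lambda+m/w .$$

Taking $w=\lceil\sqrt{m/\lambda}\,\rceil$ proves item 1. For $w=d$ the sum vanishes, which proves item 2.

Each body is evaluated by a polynomial-time algorithm, which may return false if decoding fails. The corresponding circuits can therefore be built in polynomial time. $\Box$

**Example 2.** A normal program over a million atoms, with at most two rules for each atom, has a faithful folding with at most 63 auxiliary atoms, whatever the lengths of its bodies. $\Box$

## 4 A Lower Bound in Terms of Rules

### 4.1 Properties of Arbitrary Foldings

A folding need not be layered. It may guess auxiliary atoms, define them recursively, or give rules to atoms that had none. The next lemma holds for any $Q$ that satisfies condition 2 of Definition 1.

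Call $A\subseteq Y$ an *extension* of $M\subseteq X$ if $M\cup A$ is an answer set of $Q\cup M$. When $M$ is understood, write $D_A(I)$ for $cl_Q^{M\cup A}(I)$.

**Lemma 4.** *Let $M\subseteq X$.*

1. *If $A$ is an extension of $M$, then $M$ is a model of $P$, and $D_A(I)\cap X\subseteq cl_P^M(I)$ for all $I\subseteq M$.*
2. *If $C$ is a program over $M$ and $M$ is an answer set of $P\cup C$, then $M$ has an extension $A$ such that $M\cup A$ is an answer set of $Q\cup C$.*

**Proof.** For item 1, $M$ is an answer set of $P\cup M$, hence a model of $P$. Let $I^*=cl_P^M(I)$ and suppose that $a\in (D_A(I)\cap X)\setminus I^*$. Consider

$$C=I^*\cup\{x\leftarrow a\mid x\in M\}.$$

The proper subset $I^*$ is closed for $P\cup C$ in $M$, so $M$ is not an answer set of $P\cup C$. However, $M\cup A$ is a model of $Q\cup C$. Each of its closed subsets contains $I$, hence $a$, hence $M$. Such a subset is closed for $Q\cup M$ and thus equals $M\cup A$. So $M\cup A$ is an answer set of $Q\cup C$, a contradiction.

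For item 2, Definition 1 supplies an answer set $M\cup A$ of $Q\cup C$. It is a model of $Q\cup M$. A subset closed for $Q\cup M$ contains all heads of $C$, so it is closed for $Q\cup C$ and equals $M\cup A$. Hence $A$ is an extension. $\Box$

We also need the following result of Calderbank, Frankl, Graham, Li and Shepp [7]. The short proof is Blokhuis's [3].

**Lemma 5.** *If $\mathcal S\subseteq\mathbb Z_3^t$ contains no distinct $b,b'$ with $b'-b\in\{0,1\}^t$, then $|\mathcal S|\le2^t$.*

**Proof.** For $b\in\mathcal S$, the polynomial $\prod_i(x_i-b_i+1)$ over $\mathbb Z_3$ equals 1 at $b$ and vanishes on the rest of $\mathcal S$. These polynomials are therefore linearly independent. They lie in the space of multilinear polynomials, which has dimension $2^t$. $\Box$

### 4.2 The Triangle Programs

**Definition 2 (Triangle Program).** Let $N,s,k\ge1$ and $\Delta=\{0,1\}^k\setminus\{0\}\subseteq\mathbb Z_3^k$. The normal program $P(N,s,k)$ has the $Ns3^k$ rules

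$$h_j\leftarrow \bigwedge_{\delta\in\Delta}p(j,g,v+\delta),\ \ not\ p(j,g,v)\qquad(1\le j\le N,\ 1\le g\le s,\ v\in\mathbb Z_3^k).$$

**Example 3.** For $N=s=k=1$, the rules can be written as

$$h\leftarrow p_1,\,not\ p_0\qquad h\leftarrow p_2,\,not\ p_1\qquad h\leftarrow p_0,\,not\ p_2 .$$

Let $I=\{p_2\}$ and $M=\{p_1,p_2,h\}$. No rule applies at $(I,M)$, although every member of $[I,M]$ satisfies one of the bodies. $\Box$

The next proof finds the same conflict inside any folding that has too few auxiliary atoms.

**Lemma 6.** *Let $Q$ be an $R$-folding of $P=P(N,s,k)$ with $q$ auxiliary atoms. Let $0<\theta<1$ satisfy $2^q\theta^{N-q}<1$, and put $w=\lceil\theta s/R\rceil$. Then*

$$(3/2)^{kw}\ \le\ NR\,3^q\binom sw .\tag{4}$$

**Proof.** For each array $b=(b_{jg})$ with entries in $\mathbb Z_3^k$, define:

- $M_b$, the set of all atoms of $P$ except the atoms $p(j,g,b_{jg})$;
- $T_{jg}(b)=\{p(j,g,b_{jg}+\delta)\mid\delta\in\Delta\}$;
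- $L_j(b)$, the set of atoms $h_i$ and $p(i,g,v)$ in $M_b$ with $i\le j$, where $L_0(b)=\emptyset$.

The reduct of $P$ with respect to $M_b$ consists of the rules $h_j\leftarrow T_{jg}(b)$. In the first two steps we fix $b$ and omit it from $T$ and $L$.

*Step 1: finding a head that receives no help from auxiliary atoms.* For an extension $A$ of $M_b$, let $Y_j=D_A(L_j)\cap Y$. Call $j$ *idle* for $A$ if $Y_{j-1}=Y_j$. Since $Y_0\subseteq\dots\subseteq Y_N\subseteq Y$, at least $N-q$ indices are idle. Call $g$ *good* for $(A,j)$ if

$$h_j\in D_A(L_{j-1}\cup T_{jg}).$$

Given $\gamma\in\{1,\dots,s\}^N$, let $C_\gamma$ consist of the facts $T_{1\gamma_1}$ and, for each $j$, the rules $x\leftarrow h_j$ with $x\in L_j\cup T_{j+1,\gamma_{j+1}}$. For $j=N$ the second set is omitted. The set $M_b$ is an answer set of $P\cup C_\gamma$, since $h_1,\dots,h_N$ are derived in turn. Let $A$ be an extension given by Lemma 4(2).

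Every $\gamma_j$ is good for $(A,j)$. Otherwise, by Lemma 4(1), the set $D_A(L_{j-1}\cup T_{j\gamma_j})$ would meet $X$ in exactly $L_{j-1}\cup T_{j\gamma_j}$. It would then be closed for $C_\gamma$ as well as for $Q$, and it omits $h_j$. This is impossible because $M_b\cup A$ is an answer set of $Q\cup C_\gamma$.

Suppose that, for every extension $A$ and every idle $j$, fewer than $\theta s$ values of $g$ are good. Each extension then accounts for at most $\theta^{N-q}s^N$ sequences $\gamma$. There are at most $2^q$ extensions, and $2^q\theta^{N-q}<1$, so some sequence is not accounted for. This is a contradiction. We may therefore fix $A$ and an idle $j$ with at least $\theta s$ good values.

*Step 2: assigning a label to $b$.* Put $Y'=Y_{j-1}$. For a good $g$, let $U=L_{j-1}\cup T_{jg}\cup Y'$. Since $L_{j-1}\cup T_{jg}\subseteq L_j$ and $j$ is idle, Lemma 4(1) gives

$$D_A(L_{j-1}\cup T_{jg})=U\cup\{h_j\}.$$

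Thus $U$ is not closed, and the only new atom derivable from it is $h_j$. Some rule with head $h_j$ therefore applies at $(U,M_b\cup A)$. There are at most $R$ such rules. Hence one of them, $\rho$, and a set $G$ of $w$ good values satisfy

$$\big(L_{j-1}(b)\cup T_{jg}(b)\cup Y',\ M_b\cup A\big)\models body(\rho)\qquad\text{for all }g\in G.\tag{5}$$

Give $b$ the label $(j,\rho,G,Y',A)$. Since $Y'\subseteq A\subseteq Y$, the number of labels is at most the right side of (4).

*Step 3: two arrays with the same label.* Let $b\ne b'$ have the same label and agree outside the positions $(j,g)$ with $g\in G$. We show that the differences $b'_{jg}-b_{jg}$ cannot all belong to $\{0,1\}^k$.

Suppose they do. Let $G'\subseteq G$ be the nonempty set of indices at which the arrays differ, and put

$$I=L_{j-1}(b)\cup\{p(j,g,v)\mid g\in G',\ v\ne b_{jg},\ v\ne b'_{jg}\}.$$

No set $T_{jg}(b)$ is contained in $I$. For $g\in G'$ it contains $p(j,g,b'_{jg})$, and for other $g$ it is nonempty and disjoint from $I$. Consequently $h_j\notin cl_P^{M_b}(I)$.

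Now consider any $J\in[I\cup Y',\,M_b\cup A]$. There are two cases.

- $J$ contains $p(j,g,b'_{jg})$ for some $g\in G'$. Then $T_{jg}(b)\subseteq J$, and $J$ satisfies $body(\rho)$ by (5) for $b$.
- $J$ contains no such atom. Then $J\subseteq M_{b'}\cup A$. Take any $g\in G'$. The difference $b_{jg}-b'_{jg}$ lies in $-\Delta$, which is disjoint from $\Delta$. Hence $T_{jg}(b')\subseteq I$. Since $L_{j-1}(b')=L_{j-1}(b)$, the set $J$ satisfies $body(\rho)$ by (5) for $b'$.

Thus $\rho$ applies at $(I\cup Y',M_b\cup A)$. With closures taken for $M_b$, we have $Y'\subseteq D_A(L_{j-1}(b))\subseteq D_A(I)$. It follows that $h_j\in D_A(I)$, contrary to Lemma 4(1).

*Step 4: counting.* Fix a label and the entries outside its $w$ positions. By Step 3 and Lemma 5, at most $2^{kw}$ of the $3^{kw}$ completions carry that label. Each label is therefore carried by at most a fraction $(2/3)^{kw}$ of all arrays. Every array has a label, and (4) follows. $\Box$

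**Theorem 2.**

1. *For $s\ge40$, the program $P(s,s,1)$ has $m=3s^2$ rules, each with two body literals, and each of its foldings has more than $\sqrt m/26$ auxiliary atoms.*
2. *For each fixed $R$, there are normal programs with arbitrarily many rules $m$, over at most $2m$ atoms, whose $R$-foldings all have $\Omega(\sqrt m)$ auxiliary atoms. The constant depends on $R$.*

*Neither statement assumes faithfulness.*

**Proof.** For item 1, suppose $q\le s/15$ and take $\theta=19/20$. Since $\log(20/19)>1/14$, the hypothesis of Lemma 6 holds. With $w=\lceil0.95s\rceil$, we have

$$(3/2)^w\ge2^{0.555s},\qquad \binom sw\le2^{0.287s},\qquad 3^q\le2^{0.106s},$$

where the middle estimate is the binary entropy bound. Inequality (4) gives $2^{0.162s}\le s$, which is false for $s\ge40$. Hence $q>s/15>\sqrt m/26$.

For item 2, fix $k$ with $(3/2)^k\ge12R$ and consider $P(N,2RN,k)$. It has $m=2R3^kN^2$ rules and $m+N$ atoms. If $q<N/2$, Lemma 6 applies with $\theta=1/2$ and $w=N$. Since $\binom{2RN}{N}\le(6R)^N$, it gives $2^N\le NR\,3^{N/2}$. This is false for large $N$, so $q\ge N/2$. $\Box$

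**Remark 1.** Only the rules with heads $h_j$ were counted. The lower bound remains valid if each auxiliary atom may have arbitrarily many rules.

## 5 Bounds in Terms of Atoms

### 5.1 The Upper Bound

When a program has very many rules, a different construction improves on the $n$ atoms used to name negative literals. It also applies to programs that already contain aggregates.

**Theorem 3.** *Every program over $n\ge1$ atoms has a faithful folding with at most $n\log(3/2)+4\lceil\log2n\rceil$ auxiliary atoms.*

**Proof.** For each $0\le\mu\le n$, let $\nu=\max(0,2\mu-n)$. We first find a family $\mathcal W_\mu$ of $\nu$-element subsets of $X$ such that every $\mu$-element subset of $X$ contains one of them, and such that $t_\mu=\lceil\log|\mathcal W_\mu|\rceil$ satisfies

$$t_\mu+\mu-\nu\ \le\ n\log(3/2)+2\lambda.\tag{6}$$

For $\mu\le n/2$, take $\mathcal W_\mu=\{\emptyset\}$. Otherwise put $z=n-\mu=\mu-\nu$. A random $\nu$-element set is contained in a given $\mu$-element set with probability

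$$\pi=\binom{2z}{z}\Big/\binom nz\ \ge\ \frac{4^z}{n\binom nz}.$$

With $\lceil n/\pi\rceil$ independent choices, the probability that some $\mu$-element set contains none of them is at most $2^ne^{-n}<1$. So there is a suitable family with

$$2^{t_\mu+z}\le4n^2\binom nz2^{-z}\le4n^2(3/2)^n,$$

which gives (6).

For each $M\subseteq X$, choose $W(M)\in\mathcal W_{|M|}$ with $W(M)\subseteq M$. List $M\setminus W(M)$ in increasing order as $x_1(M),x_2(M),\dots$.

Store $\mu=|M|$ and $\sigma_1(M)$ in $2\lambda$ registers. Then introduce $\lfloor n\log(3/2)\rfloor+2\lambda$ further atoms $u_1,u_2,\dots$. Their bodies read $\mu$ and act as follows.

- The first $t_\mu$ atoms store the position of $W(M)$ in $\mathcal W_\mu$, using bodies of the form (2).
- For $1\le i\le\mu-\nu$, the body of $u_{t_\mu+i}$ is true if $|J\cap X|\ne\mu-1$. Otherwise it recovers $M$ by Lemma 3 and is true iff $x_i(M)\in J$.
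- The remaining atoms have false bodies.

By (6) there are enough atoms. Within a box, the body of $u_{t_\mu+i}$ fails exactly when $J\cap X=M\setminus\{x_i(M)\}$. Therefore

$$u_{t_\mu+i}\in A(I,M)\iff x_i(M)\in I.\tag{7}$$

Finally, $\ell_a$ reads $\mu$ and $W=W(M)$. It is true if $|(J\cap X)\cup W|\ne\mu$. Otherwise $(J\cap X)\cup W=M$, so it can compute $M$ and the set

$$I(J)=(J\cap W)\cup\{x_i(M)\mid u_{t_\mu+i}\in J\}.$$

In this case it is true iff $a\in K_P(I(J),M)$.

For each $J\in B(I,M)$ in the second case, (7) gives $I\subseteq I(J)\subseteq M$. The member $J=I\cup(M\setminus W)\cup A(I,M)$ falls under that case and has $I(J)=I$. By monotonicity of $K_P(\cdot,M)$, condition (1) holds, and Lemma 1 applies. $\Box$

### 5.2 Optimality

**Theorem 4.** *There is a constant $c>0$ such that, for $n\ge4$, if every normal program over $n$ atoms has an $R$-folding with at most $q$ auxiliary atoms, then*

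$$R\,(n+q)\,2^q\ \ge\ c\,(3/2)^n/n.$$

*In particular, $R=1$ requires $q\ge n\log(3/2)-2\log n-O(1)$, and $q=0$ requires $R\ge c(3/2)^n/n^2$.*

**Proof.** Fix $h\in X$. Consider the rules $h\leftarrow S,\ not\ F$, where $S$ and $F$ are disjoint subsets of $X\setminus\{h\}$, both of size $\lfloor(n-1)/3\rfloor$. By Stirling's formula there are at least $c3^n/n$ of them.

Let $P$ be any set of these rules. For a given pair $S,F$, take the context

$$C=S\cup\{x\leftarrow h\mid x\in X\setminus F\}.$$

The set $X\setminus F$ is an answer set of $P\cup C$ iff $P$ has a rule $h\leftarrow S',\ not\ F'$ with $S'\subseteq S$ and $F'\subseteq F$. The sizes force $S'=S$ and $F'=F$. Thus distinct sets $P$ cannot share a folding.

The behavior of a folding depends only on its heads and the truth tables of its bodies. After renaming auxiliary atoms and padding with false bodies, an $R$-folding is described by $R(n+q)2^{n+q}$ bits. This number must be at least $c3^n/n$.

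For $R=1$, either $q>n$ or $n+q\le2n$, and the stated bound follows in both cases. The case $q=0$ is immediate. $\Box$

### 5.3 Folding without Auxiliary Atoms

The base $3/2$ is also correct for $q=0$.

**Theorem 5.** *Every program over $n\ge1$ atoms has an $R$-folding without auxiliary atoms, where $R=2\lceil2n(3/2)^n\rceil$.*

**Proof.** A *pattern* is a pair $(D,E)$ of disjoint subsets of $X$. An interval $[I,M]$ *fits* it if

$$I\cap D=M\cap D,\qquad E\subseteq M,\qquad I\subseteq D\cup E .$$

For a fixed interval, each atom may be placed in exactly two of the three sets $D$, $E$ and $X\setminus(D\cup E)$. The interval therefore fits a random pattern with probability $(2/3)^n$. There are $3^n$ intervals and $3^ne^{-2n}<1$. Hence some list of $\lceil2n(3/2)^n\rceil$ patterns contains a fitting pattern for every interval.

For each atom $a$, listed pattern $(D,E)$ and parity $\varepsilon$, put a rule $a\leftarrow\ell$ in $Q$. Its body is true exactly on the union of the intervals $[I,M]$ that fit the pattern, have $|I\cap D|\equiv\varepsilon\pmod2$, and satisfy $a\in K_P(I,M)$. Then $K_P(I,M)\subseteq K_Q(I,M)$ for all $I\subseteq M\subseteq X$.

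Conversely, suppose $(I,M)\models\ell$ for one of these rules. All members of $[I,M]$ have the same parity on $D$, so $I\cap D=M\cap D$. The member $J=(I\cap E)\cup(M\setminus E)$ lies in one of the intervals $[I',M']$ that define $\ell$. As that interval fits the pattern,

$$I'\subseteq J\cap(D\cup E)\subseteq I,\qquad M\subseteq J\cup E\subseteq M'.$$

Thus $a\in K_P(I',M')\subseteq K_P(I,M)$. We conclude that $K_Q=K_P$, and Observation 1 gives the result. $\Box$

## 6 Related Work

### 6.1 Unfolding and Ultimate Semantics

The semantics used here was obtained independently by Pelov, Denecker and Bruynooghe through approximation theory [15]. The translations in [15, 16, 17] remove aggregates, whereas foldings introduce them.

If every atom heads at most one rule of $Q$, then $K_Q(I,M)=\bigcap_{J\in[I,M]}T_Q(J)$, where $T_Q$ is the two-valued immediate consequence operator. This is the lower component of the ultimate approximation of Denecker, Marek and Truszczyński [8]. The answer sets of such a program are therefore determined by $T_Q$ alone.

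### 6.2 Abstract Dialectical Frameworks

An abstract dialectical framework assigns one Boolean condition to each statement [4]. Alviano and Faber [2] relate its stable semantics to those of programs with generalized atoms. Strass [18] compares the sets of models that these frameworks and normal programs can express, and shows that the resulting hierarchy collapses with a linear number of new atoms.

Alcântara, Sá and Acosta-Guadarrama [1] translate normal programs into such frameworks without new statements, by resolving away positive body atoms. Their translation treats a program in isolation. For example, it gives $a$ a false condition in the program $\{a\leftarrow b\}$, which is incorrect once the fact $b$ is added. Our lower bounds thus depend on the requirement that a folding work in every context.

Under that requirement, we know of no earlier bound better than the $\min(m,n)$ obtained by renaming, and of no earlier lower bound that grows with the program.

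### 6.3 Sources of the Techniques

Condition 2 of Definition 1 is strong equivalence [12] modulo auxiliary atoms, called strong faithfulness in [14]. Theorem 4 is a standard counting argument, and Cabalar and Ferraris [6] give a related count of programs up to strong equivalence. The counter in Lemma 2 follows the idea behind Markov's theorem that logarithmically many negations suffice in a circuit [13]. The patterns in Theorem 5 form a covering of the ternary cube by binary subcubes, as studied in [5]. Lemmas 3 and 5 are known results, credited above.

## 7 Discussions

### 7.1 A Limitation of the Constructions

Our foldings use the freedom, granted in [17], to choose arbitrary aggregate functions. We do not claim the upper bounds for a language restricted to Sum, Count, Min and Max. The lower bounds do apply to every such language.

The quantity minimized is the number of auxiliary atoms, and a folding may be longer than the original program. Its aggregates have polynomial-size circuits in Theorem 1. No such bound is asserted in Theorems 3 and 5.

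### 7.2 The Remaining Gap

For normal programs with at most $m$ rules over $m^{O(1)}$ atoms, the worst-case number of auxiliary atoms lies between $\Omega(\sqrt m)$ and $O(\sqrt{m\log m})$. The logarithm arises because the checksum identifies each missing atom among all $n$ atoms. We have not determined whether it can be removed.

## 8 Conclusions and Future Work

We have determined, up to logarithmic terms, how many auxiliary atoms it takes to reverse unfolding with arbitrary aggregates. For normal programs over polynomially many atoms, the worst case is $m^{1/2+o(1)}$ in the number of rules. For unrestricted programs, it is $(\log_2(3/2)+o(1))\,n$ in the number of atoms. For a bounded number of normal rules per head, logarithmically many auxiliary atoms serve the whole program.

Besides the gap of Section 7.2, a natural next question is whether a sublinear number of auxiliary atoms can be achieved with the standard aggregate functions alone.

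## References

1. J. Alcântara, S. Sá, J. Acosta-Guadarrama. On the equivalence between abstract dialectical frameworks and logic programs. *TPLP* 19, 2019.
2. M. Alviano, W. Faber. Stable model semantics of abstract dialectical frameworks revisited: a logic programming perspective. *IJCAI*, 2015.
3. A. Blokhuis. On the Sperner capacity of the cyclic triangle. *J. Algebraic Combinatorics* 2, 1993.
4. G. Brewka, S. Ellmauthaler, H. Strass, J. P. Wallner, S. Woltran. Abstract dialectical frameworks revisited. *IJCAI*, 2013.
5. D. Brink. The inverse football pool problem. *J. Integer Sequences* 14, 2011.
6. P. Cabalar, P. Ferraris. Propositional theories are strongly equivalent to logic programs. *TPLP* 7, 2007.
7. A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li, L. A. Shepp. The Sperner capacity of linear and nonlinear codes for the cyclic triangle. *J. Algebraic Combinatorics* 2, 1993.
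8. M. Denecker, V. W. Marek, M. Truszczyński. Ultimate approximations in nonmonotonic knowledge representation systems. *KR*, 2002.
9. D. Eppstein, M. T. Goodrich. Straggler identification in round-trip data streams via Newton's identities and invertible Bloom filters. *IEEE Trans. Knowledge and Data Engineering* 23, 2011.
10. M. Gelfond, V. Lifschitz. The stable model semantics for logic programming. *ICLP/SLP*, 1988.
11. R. L. Graham, N. J. A. Sloane. Lower bounds for constant weight codes. *IEEE Trans. Information Theory* 26, 1980.
12. V. Lifschitz, D. Pearce, A. Valverde. Strongly equivalent logic programs. *ACM Trans. Computational Logic* 2, 2001.
13. A. A. Markov. On the inversion complexity of a system of functions. *J. ACM* 5, 1958.
14. D. Pearce, V. Sarsakov, T. Schaub, H. Tompits, S. Woltran. A polynomial translation of logic programs with nested expressions into disjunctive logic programs: preliminary report. *ICLP*, 2002.
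15. N. Pelov, M. Denecker, M. Bruynooghe. Translation of aggregate programs to normal logic programs. *ASP*, 2003; and Well-founded and stable semantics of logic programs with aggregates. *TPLP* 7, 2007.
16. T. C. Son, E. Pontelli. A constructive semantic characterization of aggregates in answer set programming. *TPLP* 7, 2007.
17. T. C. Son, E. Pontelli, I. Elkabani. An unfolding-based semantics for logic programming with aggregates. arXiv preprint, May 2006.
18. H. Strass. The relative expressiveness of abstract argumentation and logic programming. *AAAI*, 2015.
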